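\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ST}{\mathcal{S}}

\title{On the Linear Convergence of Transformers in\\ In-Context Sparse Recovery: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Transformer can recover a sparse vector from measurements supplied in its prompt. \citet{liu2025} make this precise with a $K$-layer construction whose error decays geometrically in $K$. We give a short, self-contained proof of their convergence theorem, with explicit weights and constants. Attention turns an $\ell_1$ bound on the error into an $\ell_\infty$ bound, and the MLP turns that back into a smaller $\ell_1$ bound. One tail estimate and one induction on a single inequality therefore suffice. The proof does not track supports, use subgradients, or bound the growth of the iterates separately. Unlike the thresholds in the original proof, ours do not depend on the instance being solved. The constant in the theorem is independent of the dimension except in one case, where the rate parameter is at its endpoint and one network must serve all prompt lengths. We prove the theorem in that case too, and show that its constant must then depend on the dimension.
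\end{abstract}

\section{Introduction}

Transformers \citep{vaswani2017} can solve a new task from examples in the prompt while their weights stay fixed, an ability known as in-context learning (ICL) \citep{brown2020}. One way to explain ICL is to exhibit weights under which each layer performs a step of an optimization algorithm \citep{vonoswald2023,bai2023}. The convergence rate of that algorithm then bounds the depth that the task requires.

For sparse recovery, \citet{liu2025} construct a Transformer that runs a preconditioned soft-thresholding iteration, which they call LISTA-VM. Their main theorem, titled \emph{Convergence of ICL}, bounds its error by $b_\beta e^{-\alpha_nK}$ after $K$ layers and $n\gtrsim S^2\log d$ examples, where $S$ is the sparsity and $d$ the dimension.

Their proof has five parts: an exponential growth bound that keeps the attention mask valid, a subgradient expansion on the support, a lemma that excludes false positives, three concentration estimates, and a check of conditions on the step size. This suggests a question:
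\begin{center}
\emph{How much must be known about the current iterate to show that the next layer improves it?}
\end{center}
We show that a bound on its $\ell_1$ error is enough. We contribute the following.

\begin{itemize}
\item First, we prove convergence at any prescribed rate by one induction (Theorem~\ref{thm:rate}). Its only hypothesis is the error bound being proved. That bound keeps the mask valid and also yields the next contraction. The complete argument is in Appendices~\ref{app:layer} and~\ref{app:rate}, and it uses no lemma from earlier work.

\item Second, we deduce the theorem of \citet{liu2025}, with their architecture, sample size $N_0$, rate $\alpha_n$ and full range $0<\gamma\le 3/2$ (Theorem~\ref{thm:main}). All weights are fixed before the instance is drawn.

\item Third, we examine the constant $c$ that the original statement leaves unspecified. In the one case where our $c$ depends on $d$, no dimension-free constant exists (Proposition~\ref{prop:endpoint}). This result is not needed for the convergence proof.
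\end{itemize}

\section{Related Works}

\paragraph{Transformers as Iterative Solvers.}
\citet{vonoswald2023} construct attention layers that perform gradient descent. \citet{bai2023} treat the LASSO by proximal gradient descent, with a sublinear rate. More recently, \citet{tire2026} and \citet{cheng2026} implement proximal steps for quadratic programs and for regression on path signatures. Our embedding, heads and MLP are those of \citet{liu2025}, who build on \citet{bai2023}. We change only the values of the free parameters and the analysis. We know of no other proof of their theorem.

\paragraph{Thresholding Algorithms for Sparse Recovery.}
LISTA \citep{gregor2010} is a trainable version of iterative soft thresholding \citep{daubechies2004}. \citet{chen2018} and \citet{liu2019} prove that it converges linearly under a coherence condition, and \citet{liu2025} follow their analysis. The shortest related proof that we know is due to \citet{jiao2017}, who use geometrically decreasing thresholds, as we do. \citet{zarka2020} extend it to an auxiliary weight matrix. These fixed-matrix proofs normalize the diagonal of the Gram or cross-Gram matrix to one, which LISTA-VM does not do. They also propagate a support inclusion alongside the error bound.

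Two ingredients of our proof are older. The scalar inequality \eqref{eq:shrink} comes from the analysis of soft thresholding under bounded noise by \citet{donoho1995}. A single entrywise bound that includes the diagonal, with an $\ell_1$ radius that shrinks by $2S$ times that bound, appears in the non-Euclidean matching pursuit of \citet{juditsky2011}. Their algorithm thresholds the increment, and its analysis also maintains that each coordinate lies between zero and its target. LISTA-VM thresholds the iterate itself. We observe that no second invariant is then needed, and that the $\ell_1$ bound also certifies the Transformer implementation.

\section{Preliminaries}

\paragraph{Notations.}
We write $[d]=\{1,\dots,d\}$, $[v]_i$ for a coordinate of $v$, and $e_i$ for a standard basis vector. The Euclidean norm is $\|\cdot\|$. For a matrix $A$, let $\|A\|_{\max}=\max_{i,j}|A_{ij}|$, so that $\|Av\|_\infty\le\|A\|_{\max}\|v\|_1$. The ReLU $t_+=\max\{t,0\}$ and the soft threshold $\ST_\theta(t)=(t-\theta)_+-(-t-\theta)_+$, for $\theta\ge0$, act on vectors coordinatewise.

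\subsection{Transformer Architecture}

\begin{definition}[Transformer layer]
A layer acts on tokens $h_1,h_2,\dots$ in two stages. Masked attention, with heads $(Q_u,K_u,V_u)$, performs
\[
h_i\ \mapsto\ h_i+\frac1i\sum_{j\le i}\sum_u\langle Q_uh_i,K_uh_j\rangle_+\,V_uh_j .
\]
An MLP then performs $h\mapsto h+W_2(W_1h+b)_+$ on each token.
\end{definition}

\subsection{In-context Sparse Recovery}

An instance consists of pairs $(x_\ell,y_\ell)_{\ell\le N}$ and a query $x_{N+1}$. The vectors $x_\ell\in\R^d$, with $d\ge2$, are independent draws from a centered sub-Gaussian law $P_x$ with invertible covariance $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$. We use sub-Gaussianity only through a number $\nu$ with
\[
\E\exp\big([x]_j^2/\nu^2\big)\le2\quad\text{for all }j\in[d],
\qquad\text{and we put}\qquad
\kappa=\frac{\nu^2}{\min_i\sigma_i^2}.
\]
The inequality $e^t\ge1+t$ gives $\kappa\ge1$. The coordinates of $x$ need not be independent. Let $X_n$ be the matrix with rows $x_1^\top,\dots,x_n^\top$, and let $X=X_N$. Throughout, we make the same assumption as \citet{liu2025}.

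\begin{assumption}\label{ass}
The target $\beta^*$ has at most $S$ nonzero entries and satisfies $\|\beta^*\|_1\le b_\beta$. Almost surely, $\|x_\ell\|\le b_x$ and $y_\ell=x_\ell^\top\beta^*$.
\end{assumption}

\section{Transformer as a LISTA-type Algorithm}\label{sec:structure}

We recall the structure of \citet{liu2025}, describing each matrix by its action on a token.

\paragraph{Embedding.}
A token is $h=(x,y,\beta,f)\in\R^d\times\R\times\R^d\times\R$. The $2N+1$ input tokens are
\[
h_{2\ell-1}=(x_\ell,0,0,1)\quad(\ell\le N+1),\qquad h_{2\ell}=(x_\ell,y_\ell,0,0)\quad(\ell\le N).
\]
Let $\beta_i^{(k)}$ be the $\beta$ block of token $i$ at the input of layer $k$. Thus $\beta_i^{(1)}=0$, and $\beta_{2n+1}^{(K+1)}$ is the estimate that $K$ layers produce from $n$ examples.

\paragraph{Self-attention layer.}
There are four heads $u\in\{\pm1,\pm2\}$, with $V_uh=(0,0,M_u^Vx,0)$ and
\begin{equation}\label{eq:heads}
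\begin{aligned}
Q_{\pm1}h&=(0,0,M^Q_{\pm1}\beta,-Bf), &\qquad K_{\pm1}h&=(0,0,x,f),\\
Q_{\pm2}h&=(0,m_{\pm2}f,0,0), & K_{\pm2}h&=(0,y,0,0).
\end{aligned}
\end{equation}
Here $B\ge0$ is a masking constant. In layer $k$ we take $M^Q_{\pm1}=\mp I$, $m_{\pm2}=\pm1$ and $M^V_{\pm1}=M^V_{\pm2}=\pm M^{(k)}$, for a matrix $M^{(k)}\in\R^{d\times d}$.

\paragraph{MLP layer.}
With a threshold $\theta=\theta^{(k)}\ge0$, the MLP fixes the blocks $x,y,f$ and performs
\[
\beta\ \mapsto\ \beta-\beta_++(-\beta)_++(\beta-\theta)_+-(-\beta-\theta)_+=\ST_\theta(\beta).
\]

\begin{lemma}[One layer is one LISTA-VM step]\label{lem:layer}
Let $n\le N$ and $\beta=\beta^{(k)}_{2n+1}$. If $|x_\ell^\top\beta|\le B$ for all $\ell\le n+1$, then
\begin{equation}\label{eq:step}
\beta^{(k+1)}_{2n+1}=\ST_{\theta^{(k)}}\Big(\beta+\frac{1}{2n+1}M^{(k)}\sum_{\ell\le n}(y_\ell-x_\ell^\top\beta)\,x_\ell\Big).
\end{equation}
\end{lemma}

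The proof is in Appendix~\ref{app:layer}.

\begin{remark}[Equivalence on all instances]
The equivalence theorem of \citet{liu2025} asserts \eqref{eq:step} for all instances, all $k\le K$ and all $n\le N$. This also follows from the lemma. The finitely many iterates of the recursion \eqref{eq:step} are continuous in $(X,\beta^*)$, which lies in a compact set. They are therefore bounded, and any large enough $B$ works. We do not need this fact below.
\end{remark}

\section{Performance of Transformers for In-context Sparse Recovery}\label{sec:performance}

\subsection{Sparse Vector Estimation}

We first choose the desired contraction factor and set the thresholds from it.

\begin{theorem}[Convergence at a prescribed rate]\label{thm:rate}
Let $\delta\in(0,1)$, $\rho\in(0,1]$ and $c_0=1/(192\kappa^2)$. Set
\begin{equation}\label{eq:weights}
M^{(k)}=2\Sigma^{-1},\qquad B=2b_xb_\beta,\qquad \theta^{(k)}=\frac{b_\beta\rho^k}{2S}.
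\end{equation}
Suppose that $n\le N$ satisfies
\begin{equation}\label{eq:samples}
n\ge\frac{S^2\log(d/\delta)}{c_0\rho^2}.
\end{equation}
Then, with probability at least $1-\delta$, for every $K$ and every $\beta^*$ allowed by Assumption~\ref{ass},
\[
\big\|\beta^{(K+1)}_{2n+1}-\beta^*\big\|\le\big\|\beta^{(K+1)}_{2n+1}-\beta^*\big\|_1\le b_\beta\rho^K .
\]
\end{theorem}

\noindent\emph{Key idea of the proof.}
With high probability, attention multiplies the error by a matrix whose entries are at most $\rho/(2S)$ in absolute value. Writing $z$ for the output of attention, one layer acts as follows:
\[
\|\beta-\beta^*\|_1\le r
\ \xrightarrow{\ \text{attention}\ }\
\|z-\beta^*\|_\infty\le\theta=\frac{\rho r}{2S}
\ \xrightarrow{\ \text{MLP}\ }\
\|\ST_\theta(z)-\beta^*\|_1\le2S\theta=\rho r .
\]
Neither arrow requires $\beta$ to be sparse. The bound $r\le b_\beta$ also gives the hypothesis of Lemma~\ref{lem:layer}. The full proof is in Appendix~\ref{app:rate}.

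\medskip
The next result is the main theorem of \citet{liu2025}, with its constant made explicit.

\begin{theorem}[Convergence of ICL]\label{thm:main}
For every $\gamma\in(0,3/2]$ there is a constant $c>0$, depending only on $\gamma$ and $P_x$, with the following property. For $\delta\in(0,1)$, define
\[
N_0=8(4S-2)^2\,\frac{\log(dS/\delta)}{c},\qquad
\alpha_n=-\log\Big(1-\frac23\gamma+\gamma(2S-1)\sqrt{\frac{\log(d/\delta)}{nc}}+\sqrt{\frac{\log(S/\delta)}{nc}}\Big).
\]
The $K$-layer Transformer of Section~\ref{sec:structure} has one set of parameters such that, for every integer $n\in[N_0,N]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\big\|\beta^{(K+1)}_{2n+1}-\beta^*\big\|\le b_\beta e^{-\alpha_nK}.
\end{equation}
The constant can be chosen as follows.
\begin{enumerate}
\item[(a)] If $\gamma<3/2$, take $c=c_0(1-\frac23\gamma)^2$.
\item[(b)] If $\gamma=3/2$, take $c=c_0/d^2$.
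\item[(c)] If the thresholds may depend on $n$, then $c=c_0$ works for every $\gamma\in(0,3/2]$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) are two choices of $\rho$ in Theorem~\ref{thm:rate}. Part (b) is the same induction with zero thresholds. The proof is in Appendix~\ref{app:main}.

\begin{remark}[Dependence of the weights]
The original proof defines its thresholds through $\|\beta^*\|_1$ and the realized coherence of the first $n$ measurements. They thus vary with both the instance and $n$. Part (c) removes the dependence on the instance, and parts (a) and (b) also remove the dependence on $n$. In addition, our masking constant $B$ is independent of the depth, whereas the original one is exponential in $K$.
\end{remark}

\begin{remark}[Known support constraints]
Suppose that $\beta^*$ is always supported in a known set $T$ with $|T|>S$. Replace $M^{(k)}$ by $2P_T\Sigma^{-1}$, where $P_T$ is the projection onto the coordinates in $T$. The iterates then stay in $\R^T$, and the same proofs apply with $|T|$ in place of $d$. This recovers the corresponding refinement in \citet{liu2025}.
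\end{remark}

In part (b) we have $N_0>d$, so that part says nothing about under-determined problems. The next result shows that this limitation belongs to the statement itself. High accuracy on a long prompt forces a threshold that is too small for a short prompt.

\begin{proposition}[One threshold for two prompt lengths]\label{prop:endpoint}
Let $K=S=1$ and $\beta^*=ae_J$, where $a$ is uniform on $\{\frac12,1\}$, $J$ is uniform on $[d]$, and $a,J,X$ are independent. Let $n\le N$ and $d\ge6n$. Allow arbitrary $M^Q_{\pm1}$, $m_{\pm2}$ and $M_u^V$ in \eqref{eq:heads}, and any $B,\theta\ge0$. If
\[
\Pb\big\{\|\beta^{(2)}_{2n+1}-\beta^*\|\le\tfrac14\big\}\ge\tfrac78
\qquad\text{and}\qquad
\Pb\big\{\|\beta^{(2)}_{2N+1}-\beta^*\|\le\varepsilon\big\}\ge\tfrac78,
\]
then $\varepsilon\ge1/(24\sqrt n)$. Consequently, for $\gamma=3/2$, $\delta=1/8$ and $b_\beta=1$, if for every $N$ one set of parameters achieves \eqref{eq:main} at all lengths in $[N_0,N]$, then $N_0>(d-6)/24$.
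\end{proposition}

The proof is in Appendix~\ref{app:endpoint}. It applies, for example, to $x$ uniform on $\{\pm d^{-1/2}\}^d$, for which $b_x=1$ and $\kappa=1/\log2$ in every dimension. For any fixed $c$ and large $d$, it gives a failure already at $N=O(\log^2d)\ll d$.

\subsection{Label Prediction}

The query read-out of \citet{liu2025} can output $\hat y_{n+1}=x_{n+1}^\top\beta^{(K+1)}_{2n+1}$. Whenever \eqref{eq:main} holds, the Cauchy--Schwarz inequality gives
\[
|y_{n+1}-\hat y_{n+1}|\le b_xb_\beta e^{-\alpha_nK},
\]
which is their prediction guarantee for this read-out. Their separate result for a linear read-out uses an additional layer, and we do not treat it.

\section{Conclusion}

We proved the linear convergence theorem of \citet{liu2025} by propagating one $\ell_1$ error bound through the network. The same bound justifies the attention mask and drives the contraction, so implementation and convergence are established in one induction. The resulting weights are explicit and independent of the instance. Like the original theorem, our results concern the existence of good weights and do not show that training finds them.

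\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

\section{Deferred Proofs in Section \ref{sec:structure}}\label{app:layer}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
The heads and the MLP write only to the $\beta$ block, so the other blocks keep their input values. Token $2n+1$ has flag $1$. A token $(x,y,\cdot,f)$ therefore contributes
\[
\Big[(-x^\top\beta-Bf)_+-(x^\top\beta-Bf)_++y_+-(-y)_+\Big]M^{(k)}x
\]
to its attention sum. For an odd token, $f=1$ and $y=0$, so the bracket vanishes because $|x^\top\beta|\le B$. For an even token, $f=0$, so the bracket equals $y-x^\top\beta$. Sum over the $n$ visible even tokens, divide by $2n+1$, add $\beta$, and apply the MLP.
\end{proof}

\section{Deferred Proofs in Section \ref{sec:performance}}

\subsection{Proof of Theorem \ref{thm:rate}}\label{app:rate}

Randomness enters only through the matrix
\[
E_n=I-\frac{2}{2n+1}\Sigma^{-1}X_n^\top X_n .
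\]
We bound its entries by the standard Bernstein argument \citep[Chapter~2]{vershynin2018}, written out in full.

\begin{lemma}\label{lem:tail}
If $\mu\in(0,1]$ and $n\ge48\kappa^2\log(d/\delta)/\mu^2$, then $\|E_n\|_{\max}\le\mu$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Entry $(i,j)$ of $G=\frac1n\Sigma^{-1}X_n^\top X_n$ is the average of $n$ independent copies of $Z=[x]_i[x]_j/\sigma_i^2$, and $\E Z=I_{ij}$. Since $|Z|/\kappa\le([x]_i^2+[x]_j^2)/(2\nu^2)$, convexity gives $\E e^{|Z|/\kappa}\le2$. For $|\lambda|\le1/\kappa$, the exponential series then gives
\[
\E e^{\lambda Z}\le1+\lambda\E Z+\lambda^2\kappa^2\big(\E e^{|Z|/\kappa}-1\big)\le e^{\lambda\E Z+\lambda^2\kappa^2}.
\]
By Markov's inequality with $\lambda=\pm\mu/(4\kappa^2)$ and a union bound,
\[
\Pb\big\{\|G-I\|_{\max}>\mu/2\big\}\le2d^2e^{-n\mu^2/(16\kappa^2)}\le2d^2(\delta/d)^3\le\delta .
\]
Finally, $E_n=\frac{1}{2n+1}I+\frac{2n}{2n+1}(I-G)$, and $\frac1{2n+1}\le\mu/2$ because $n\ge1/\mu$.
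\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\mu=\rho/(2S)$. By \eqref{eq:samples} and Lemma~\ref{lem:tail}, we have $\|E_n\|_{\max}\le\mu$ with probability at least $1-\delta$. On this event, we show by induction that
\[
\|\beta^{(k)}_{2n+1}-\beta^*\|_1\le b_\beta\rho^{k-1}.
\]
For $k=1$ this is Assumption~\ref{ass}. Suppose that it holds for $\beta=\beta^{(k)}_{2n+1}$, and write $\theta=\theta^{(k)}$.

\emph{Attention.} Since $\|\beta-\beta^*\|_1\le b_\beta$, we have $|x_\ell^\top\beta|\le b_x\|\beta\|_1\le2b_xb_\beta=B$. Lemma~\ref{lem:layer} and $y_\ell=x_\ell^\top\beta^*$ give
\begin{equation}\label{eq:error}
\beta^{(k+1)}_{2n+1}=\ST_\theta(z),\qquad z-\beta^*=E_n(\beta-\beta^*).
\end{equation}
Hence $\|z-\beta^*\|_\infty\le\mu b_\beta\rho^{k-1}=\theta$.

\emph{MLP.} The map $\ST_\theta$ moves every number by at most $\theta$ and vanishes on $[-\theta,\theta]$. Therefore
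\begin{equation}\label{eq:shrink}
\big|\ST_\theta([z]_i)-[\beta^*]_i\big|\le2\theta\cdot\mathbf 1\{[\beta^*]_i\ne0\}\qquad\text{for all }i\in[d].
\end{equation}
Summing over $i$ gives $\|\beta^{(k+1)}_{2n+1}-\beta^*\|_1\le2S\theta=b_\beta\rho^k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $t_n=(2S-1)\sqrt{\log(d/\delta)/(nc)}$. For $n\ge N_0$ we have $t_n\le1$, and
\[
e^{-\alpha_n}\ge1-\tfrac23\gamma+\gamma t_n\ge\max\{1-\tfrac23\gamma,\ t_n\}.
\]
For the comparison with $t_n$, note that the middle expression is affine in $\gamma$, with values $1$ at $\gamma=0$ and $\frac32t_n$ at $\gamma=\frac32$. Also, since $S\le2S-1$, condition \eqref{eq:samples} holds whenever $ct_n^2\le c_0\rho^2$.

Part (a) now follows from Theorem~\ref{thm:rate} with $\rho=1-\frac23\gamma$, which does not depend on $n$. Part (c) follows with $\rho=t_n$.

For part (b), keep $M^{(k)}$ and $B$ from \eqref{eq:weights} and set all thresholds to zero. With $c=c_0/d^2$ and $\mu=t_n/d$, we have $n\mu^2\ge\log(d/\delta)/c_0$. Lemma~\ref{lem:tail} therefore gives, with probability at least $1-\delta$,
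\[
\|E_nv\|_1\le d\mu\|v\|_1=t_n\|v\|_1\qquad\text{for all }v.
\]
Identity \eqref{eq:error} holds as long as the $\ell_1$ error is at most $b_\beta$, and $\ST_0$ is the identity. By induction, the $\ell_1$ error after $K$ layers is at most $b_\beta t_n^K\le b_\beta e^{-\alpha_nK}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:endpoint}}\label{app:endpoint}

The first step below is a one-layer analogue of the observation of \citet{chen2018} that exact recovery forces vanishing thresholds. The second is the classical trace argument for Kolmogorov widths of the $\ell_1$ ball.

\begin{proof}
In the first layer every $\beta$ block is zero, so the heads $\pm1$ contribute nothing. The heads $\pm2$ are positively homogeneous in the labels. Hence, for each $p\le N$,
\[
\beta^{(2)}_{2p+1}=\ST_\theta\big(a\,w_p(X,J)\big),\qquad
w_p(X,J)\in W_p(X):=\mathrm{span}\{M^V_{+2}x_\ell,\ M^V_{-2}x_\ell:\ \ell\le p\},
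\]
where $w_p$ does not depend on $a$. Conditionally on either value of $a$, each of the two assumed error bounds holds with probability at least $3/4$. Suppose for contradiction that $\varepsilon<1/(24\sqrt n)$.

\emph{The long prompt forces a small threshold.} Some pair $(X,J)$ satisfies the bound at length $N$ for both values of $a$. Let $s=[w_N(X,J)]_J$. Since $\varepsilon<1/2$, coordinate $J$ of both outputs is positive. Thus $|s-\theta-1|\le\varepsilon$ and $|\frac s2-\theta-\frac12|\le\varepsilon$, which gives
\[
\theta=(s-\theta-1)-2\big(\tfrac s2-\theta-\tfrac12\big)\le3\varepsilon .
\]

\emph{A small threshold fails on the short prompt.} Take $a=1$. For some $X$, at least $3d/4\ge4n$ values of $J$ satisfy the bound at length $n$. Let $T$ consist of $4n$ of them, and let $P_T$ project onto these coordinates. For $j\in T$,
\[
\|P_Tw_n(X,j)-e_j\|\le\theta\sqrt{4n}+\tfrac14\le6\varepsilon\sqrt n+\tfrac14<\tfrac12 .
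\]
The subspace $W=P_TW_n(X)$ of $\R^T$ has dimension at most $2n$. Taking the trace of the projection onto its orthogonal complement gives
\[
2n\le4n-\dim W=\sum_{j\in T}\mathrm{dist}(e_j,W)^2<n,
\]
a contradiction. Hence $\varepsilon\ge1/(24\sqrt n)$.

For the last claim, $N_0=32\log(8d)/c$, so for every length $p$,
\[
e^{-\alpha_p}\le\tfrac52\sqrt{N_0/(32p)}<\tfrac12\sqrt{N_0/p}.
\]
Choose $n=\lceil4N_0\rceil$ and $N=49n^2$. Then $e^{-\alpha_n}<1/4$ and $e^{-\alpha_N}<1/(28\sqrt n)$. By the first claim, \eqref{eq:main} can hold with probability at least $7/8$ at both lengths only if $d<6n\le24N_0+6$.
\end{proof}

\end{document}
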